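# A Note on How Far Support Vector Machines Are from Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Support Vector Machine (SVM) training problem is degenerate when its optimal weight vector is $\mathbf w=\mathbf 0$. Rifkin, Pontil and Verri characterized these problems and argued informally that they should not arise in practice. We determine how much class imbalance this conclusion can bear, over all distributions and all kernels. Suppose the larger class is an i.i.d. sample and the class sizes differ by at most $(1-\varepsilon)r$. Then, whatever the sample size, the probability that the problem is degenerate and the larger class has rank at least $r$ in feature space is at most $2e^{-\varepsilon^3r/324}$. The threshold is sharp: at a difference of $(1+\varepsilon)r$ the probability can tend to one. We also bound from below the amount by which the SVM beats every constant classifier. Finally, for continuous feature maps from a path-connected space into $\mathbb R^N$, we compute how many added points make a given problem degenerate, up to an additive term $2N$ that is best possible.

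## 1 Introduction

Consider a training set $(x_1,y_1),\dots,(x_l,y_l)$ with inputs in a space $X$ and labels $y_i=\pm1$, together with a feature map $\phi$ from $X$ into a separable Hilbert space $\mathcal H$. For a penalty $C>0$, the soft-margin SVM [2] is defined by two programs with a common optimal value:

$$
\text{(P)}\quad \min_{\mathbf w,b}\ \tfrac12\|\mathbf w\|^2+C\sum_i\bigl(1-y_i(\mathbf w\cdot\phi(x_i)+b)\bigr)_+ ,
$$

$$
\text{(D)}\quad \max_{\lambda}\ \sum_i\lambda_i-\tfrac12\Bigl\|\sum_i\lambda_iy_i\phi(x_i)\Bigr\|^2,\qquad \sum_i\lambda_iy_i=0,\quad 0\le\lambda_i\le C .
$$

Here $t_+=\max(t,0)$. Let $K_1$ and $K_{-1}$ index the two classes. We write $|K_{-1}|=n\ge1$ and $|K_1|=m=n+k$, and call $k\ge0$ the *imbalance*.

The problem is *degenerate* if $\mathbf w=\mathbf 0$ is optimal in (P). The main theorem of Rifkin, Pontil and Verri [1, Theorem 7(a)] says that this happens exactly when there are weights $\omega_i\in[0,1]$ with

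$$
\sum_{i\in K_1}\omega_i=n,\qquad \sum_{i\in K_1}\omega_i\phi(x_i)=\sum_{i\in K_{-1}}\phi(x_i). \tag{1}
$$

In the language of [4, 5], the mean of the smaller class lies in a reduced convex hull of the larger one. Two conclusions are drawn from (1) in [1]. The first, stated without proof, is that the condition is too demanding to be met in practice. The second is that one added point, placed freely in feature space, can always bring it about.

The closest distribution-free results we know of concern the ordinary convex hull. Wagner and Welzl [7], extending Wendel [6], showed that a fixed point lies in the hull of $m$ i.i.d. points with a density in $\mathbb R^N$ with probability at most $\Pr(\mathrm{Bin}(m-1,\frac12)\ge N)$; see [8] for later developments. This makes (1) unlikely only while $m$ is below about $2N$.

In this paper we prove a bound that involves the imbalance $k$ in place of the sample size $m$ (Theorem 6). It needs no density, moments or symmetry, and its threshold is optimal. It also measures how far from degenerate the problem is. We then extend the second conclusion of [1] to added points that must be genuine inputs (Theorem 10).

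## 2 The Degeneracy Gap

With $\mathbf w=\mathbf 0$, the best value in (P) is $2Cn$, attained at $b=1$.

**Definition 1** *The* **gap** *of a training problem is $\Delta=2n-\mathrm{opt}/C$, where $\mathrm{opt}$ is the optimal value of (P).*

Thus $\Delta\ge0$, with equality exactly for degenerate problems. The total hinge loss of the SVM is at least $\Delta$ below that of every constant classifier.

**Lemma 2** *We have*

$$
\Delta=\min\Bigl\{2t+\tfrac C2\Bigl\|\sum_i\omega_iy_i\phi(x_i)\Bigr\|^2\ :\ \omega\in[0,1]^l,\ \sum_{K_1}\omega_i=\sum_{K_{-1}}\omega_i=n-t\Bigr\}.
$$

*In particular, $\Delta=0$ if and only if (1) has a solution.*

PROOF: Put $\lambda=C\omega$ in (D). Both terms in the minimum are nonnegative, and $t=0$ means that $\omega_i=1$ throughout $K_{-1}$. $\square$

Condition (1) by itself does not relate the imbalance to the dimension. For example, let class $1$ consist of the points $\pm\mathbf e_1,\dots,\pm\mathbf e_N$ in $\mathbb R^N$, and let class $-1$ consist of $2N$ copies of the origin. The linear SVM is degenerate, although $k=0$ and the data span $\mathbb R^N$. We will show that no distribution is likely to produce such a cancellation.

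**Definition 3** *Let $\mathbf z_i=\phi(x_i)-\frac1n\sum_{j\in K_{-1}}\phi(x_j)$, and put*

$$
\mathbf S=\sum_{K_1}\mathbf z_i,\qquad Q=\sum_{K_1}\mathbf z_i\mathbf z_i^T,\qquad A=\frac2C\,I+\sum_{K_{-1}}\mathbf z_i\mathbf z_i^T .
$$

*The* **rank** *of the larger class is $R=\operatorname{rank}Q$. For $0<\theta\le1$, its* **effective rank** *is $R_\theta=\operatorname{tr}\,Q(Q+\theta A)^{-1}$.*

If $\mu_j$ are the nonzero eigenvalues of $A^{-1/2}QA^{-1/2}$, then $R_\theta=\sum_j\mu_j/(\mu_j+\theta)$. Hence $R_\theta$ increases to $R$ as $\theta\downarrow0$. The number $R_1$ is the total ridge leverage of the larger class within the whole training set.

**Lemma 4** *Every training problem satisfies $\ \mathbf S\cdot(Q+\theta A)^{-1}\mathbf S\le k+\Delta/\theta$.*

PROOF: Take a minimizer in Lemma 2. Put $a_i=1-\omega_i$ and $\mathbf v=\sum_i\omega_iy_i\phi(x_i)=\sum_i\omega_iy_i\mathbf z_i$. Since the $\mathbf z_i$ sum to zero over $K_{-1}$,

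$$
\mathbf S=\sum_{K_1}a_i\mathbf z_i-\sum_{K_{-1}}a_i\mathbf z_i+\mathbf v .
$$

Since $0\le a_i\le1$, we have $\sum_{K_1}a_i^2\le k+t$ and $\sum_{K_{-1}}a_i^2\le t$. By Cauchy–Schwarz, every $\mathbf u\in\mathcal H$ satisfies

$$
(\mathbf u\cdot\mathbf S)^2\le\Bigl(k+t+\frac t\theta+\frac{C\|\mathbf v\|^2}{2\theta}\Bigr)\ \mathbf u\cdot(Q+\theta A)\mathbf u .
$$

The first factor is at most $k+\Delta/\theta$, because $\theta\le1$. Now take $\mathbf u=(Q+\theta A)^{-1}\mathbf S$. $\square$

The left side in Lemma 4 is a regularized form of Hotelling's statistic. For a symmetric distribution, such statistics can be studied by attaching random signs to the data, as in Eaton and Efron [9]. Here the distribution is arbitrary, and so is the point at which it is centered. The next theorem is our main tool; its proof occupies Appendix A.

**Theorem 5** *Let $\mathbf z_1,\dots,\mathbf z_m$ be i.i.d. vectors in $\mathcal H$ with any distribution, and let $\mathbf S=\sum_i\mathbf z_i$ and $Q=\sum_i\mathbf z_i\mathbf z_i^T$. For all $r>0$ and $0<\varepsilon\le1$,*

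$$
\Pr\Bigl(\operatorname{tr}\,Q(I+Q)^{-1}\ge r\ \text{ and }\ \mathbf S\cdot(I+Q)^{-1}\mathbf S\le(1-\varepsilon)r\Bigr)\le2e^{-\varepsilon^3r/324}.
$$

We can now give the main result.

**Theorem 6** *Fix the points of class $-1$ arbitrarily, and let the feature vectors of class $1$ be i.i.d. with any distribution. Let $r>0$ and $0<\varepsilon\le1$.*

*a. For each $0<\theta\le1$,*

$$
\Pr\bigl(R_\theta\ge r\ \text{ and }\ \Delta\le\theta\,[(1-\varepsilon)r-k]\bigr)\le2e^{-\varepsilon^3r/324}.
$$

*b. If $k\le(1-\varepsilon)r$, then*

$$
\Pr\bigl(R\ge r\ \text{ and the problem is degenerate}\bigr)\le2e^{-\varepsilon^3r/324}.
$$

*c. The threshold in (b) is sharp. For all integers $n,r\ge1$ and $k\ge(1+\varepsilon)r$, there are a class $-1$ and a distribution in $\mathbb R^r$ such that, with probability at least $1-6/(\varepsilon^2r)$, the linear SVM is degenerate and $R=r$.*

PROOF: (a) The operator $A$ is not random, so the vectors $(\theta A)^{-1/2}\mathbf z_i$, $i\in K_1$, are i.i.d. For these vectors, the two quantities in Theorem 5 are $R_\theta$ and $\mathbf S\cdot(Q+\theta A)^{-1}\mathbf S$. On the event in (a), Lemma 4 bounds the second by $(1-\varepsilon)r$.

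(b) Choose $r'$ with $(1-\varepsilon)r<r'<r$, and define $\varepsilon'\in(0,1]$ by $(1-\varepsilon')r'=(1-\varepsilon)r$. By (a), the event $\{R_\theta\ge r',\ \Delta=0\}$ has probability at most $2e^{-\varepsilon'^3r'/324}$. As $\theta\downarrow0$ these events increase, and their union contains $\{R\ge r,\ \Delta=0\}$. Finally let $r'\uparrow r$.

(c) Place class $-1$ at the origin. Let each point of class $1$ be standard Gaussian with probability $(1+\varepsilon/2)r/m$, and zero otherwise. The number $J$ of Gaussian points has mean $(1+\varepsilon/2)r$ and variance at most $3r/2$. By Chebyshev's inequality, $r\le J\le k$ with probability at least $1-6/(\varepsilon^2r)$. In that case $R=r$ almost surely, and at least $n$ points of class $1$ lie at the origin. Giving weight one to $n$ of them solves (1). $\square$

By conditioning, (a) and (b) also hold when class $-1$ is random and independent of class $1$. The two classes may even have the same distribution.

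## 3 Degenerating Sets

The single degenerating point of [1] is a vector in feature space. When the kernel is nonlinear or the inputs are restricted, that vector need not come from any input. We therefore ask how many labeled points of $X$ must be added, with repetitions allowed.

In this section $X$ is path-connected and $\phi:X\to\mathbb R^N$ is continuous, with $N\ge1$. Write $\Phi(x)=(1,\phi(x))$, and let $\mathcal F$ be the space of functions $\mathbf w\cdot\phi+b$. Added points may change which class is larger, so we restate (1) symmetrically. A problem is degenerate exactly when, for some $\sigma=\pm1$,

$$
\sum_{K_{-\sigma}}\Phi(x_i)=\sum_{K_\sigma}\omega_i\Phi(x_i),\qquad \omega_i\in[0,1]. \tag{2}
$$

**Definition 7** *Let $\rho$ be the least number of labeled points of $X$ whose addition makes the problem degenerate. Let $\rho^*$ be the least number after which (2) holds with all $\omega_i\in\{0,1\}$, so that (D) also has an optimal solution with all $\lambda_i\in\{0,C\}$. Put $\tau=\min(\tau_1,\tau_{-1})$, where*

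$$
\tau_\sigma=\sup\Bigl\{\sum_{K_{-\sigma}}f(x_i)-\sum_{K_\sigma}f(x_i)_+\ :\ f\in\mathcal F,\ |f|\le1\text{ on }X\Bigr\}.
$$

The expression being maximized is the hinge loss saved by replacing the constant classifier $\sigma$ with $\sigma(1-f)$.

Lower bounds on the size of a poisoning attack in terms of loss differences appear in Suya et al. [13]. Koh, Steinhardt and Liang [12] use Carathéodory-type arguments to bound the number of distinct attack points, allowing fractional copies. Reasoning of that kind approximates $\rho$ to within $O(N)$, but it leaves fractional weights. To remove them, and to reach the optimal constant, we combine two classical ideas. One is the Borsuk–Ulam proof of the Hobby–Rice theorem [14]. The other is the digit-by-digit rounding of Lovász, Spencer and Vesztergombi [15]. Repeated halving is used in a related way in [16].

**Lemma 8** *Let $p_1,\dots,p_{2t}$ lie in a path-connected set $\Gamma\subseteq X$. There are signs $\alpha_i,\beta_j$ and at most $N$ points $q_j\in\Gamma$ such that $\sum_i\alpha_i\Phi(p_i)+2\sum_j\beta_j\Phi(q_j)=\mathbf 0$.*

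PROOF: For $a=1,\dots,t$, choose a path $\gamma_a:[a-1,a]\to\Gamma$ from $p_{2a-1}$ to $p_{2a}$. Let $\psi:[0,t]\to\mathbb R^N$ be continuous, with the same increments as $\phi\circ\gamma_a$ on each $[a-1,a]$.

Given a unit vector $u\in\mathbb R^{N+1}$, cut $[0,t]$ into consecutive intervals of lengths $tu_j^2$. Add up the increments of $\psi$ over these intervals, with signs $\operatorname{sign}u_j$. The result is an odd continuous function of $u$ with values in $\mathbb R^N$, so it has a zero by the Borsuk–Ulam theorem.

At this zero, the sign changes at most $N$ times along $[0,t]$. Telescope the sum on each path. Each endpoint receives coefficient $\pm1$, and each interior sign change receives coefficient $\pm2$. The coefficients on each path sum to zero, so the relation holds for $\Phi$ as well as for $\phi$. $\square$

**Lemma 9** *Let $\mathbf V=\sum_i\omega_i\Phi(x_i)+\sum_jc_j\Phi(p_j)$ be a finite sum with $\omega_i\in[0,1]$, $c_j\in\mathbb R$ and $p_j\in X$. Suppose the first coordinate of $\mathbf V$ is an integer. Then*

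$$
\mathbf V=\sum_i\omega_i'\Phi(x_i)+\sum_{j=1}^{s}\pm\Phi(p_j')
$$

*for some $\omega_i'\in\{0,1\}$, some $p_j'\in X$ and some $s\le\sum_j|c_j|+2N$.*

PROOF: Let $\Gamma$ be the image of a path through all the given points. Assume first that all coefficients are multiples of $2^{-L}$. We perform one step for each of $h=2^{-L},\dots,\frac14,\frac12$.

At the start of a step, all coefficients are multiples of $h$. Their sum is an integer, so an even number of them are odd multiples. Apply Lemma 8 to the points carrying these, and add $\pm h$ times the resulting relation. The points $q_j$ join the list of the $p_j$. All coefficients are now multiples of $2h$, and the $\omega_i$ remain in $[0,1]$.

Each $c_j$ that changes has $|c_j|\ge h$. The two choices of sign therefore change the sum of the old $|c_j|$ by opposite amounts, and we take a sign that does not increase it. The new terms contribute at most $2hN$.

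After the last step, the coefficients are integers and $\sum|c_j|$ has grown by less than $2N$. Splitting each $c_j$ into unit terms gives the claim.

In general, approximate the coefficients by dyadic ones with the same total and with $\omega_i\in[0,1]$, using an extra $c_j$ if necessary. Pass to a subsequence along which $\omega'$, $s$ and the signs are constant, and each $\Phi(p_j')$ converges in the compact set $\Phi(\Gamma)$. The limit is the required representation. $\square$

**Theorem 10** *Every training problem satisfies*

$$
\tau\le\rho\le\rho^*\le\tau+2N .
$$

*For each $N$, the term $2N$ cannot be replaced by a smaller number, even in the bound for $\rho$.*

PROOF: (Lower bound) Suppose (2) holds after $s$ points are added, and let $f\in\mathcal F$ satisfy $|f|\le1$. Then (2) holds with $f$ in place of $\Phi$. Each new point contributes at most $1$ in absolute value, and $\omega_if(x_i)\le f(x_i)_+$. Hence $\tau_\sigma\le s$.

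(Upper bound) On the span of $\Phi(X)$, define the seminorm

$$
\|\mathbf v\|_X=\inf\Bigl\{\sum_j|c_j|:\ \mathbf v=\sum_jc_j\Phi(p_j),\ p_j\in X\Bigr\}.
$$

By the Hahn–Banach theorem, $\|\mathbf v\|_X$ is the maximum of $\ell(\mathbf v)$ over the linear functionals $\ell$ on this span with $|\ell\circ\Phi|\le1$. These functionals form a compact convex set. With $\mathbf V=\sum_{K_{-\sigma}}\Phi(x_i)$, the minimax theorem gives

$$
\min_{\omega_i\in[0,1]}\Bigl\|\mathbf V-\sum_{K_\sigma}\omega_i\Phi(x_i)\Bigr\|_X=\tau_\sigma .
$$

So for every $\eta>0$, Lemma 9 applies with $\sum|c_j|\le\tau_\sigma+\eta$. Label $p_j'$ with $\sigma$ if its sign is positive, and with $-\sigma$ otherwise. The enlarged problem satisfies (2) with weights in $\{0,1\}$. Hence $\rho^*\le\tau_\sigma+\eta+2N$ for both values of $\sigma$ and every $\eta>0$.

(Sharpness) Let $n=2N$, $\eta>0$ and $\mathbf a=-(\eta/n)(1,\dots,1)$. Let $X\subset\mathbb R^N$ be the union of the segments from $\mathbf 0$ to $\mathbf e_1,\dots,\mathbf e_N$ and to $\mathbf a$, and let $\phi$ be the identity. Class $-1$ consists of $n$ copies of $\mathbf a$. Class $1$ consists of $n$ copies of $\mathbf 0$ and $n$ copies of $\mathbf e_1$. Every affine $f$ satisfies

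$$
nf(\mathbf a)-nf(\mathbf 0)=\eta\sum_j\bigl(f(\mathbf 0)-f(\mathbf e_j)\bigr),
$$

so $\tau\le2N\eta$.

Suppose that fewer than $2N$ added points make the problem degenerate, and that $s$ of them have label $1$. Class $1$ is still strictly larger, so $\sigma=1$ in (2). In coordinate $j$ of $\phi$, the old points contribute $-\eta$ to the left side of (2), while the right side is at least $-s\eta/n>-\eta$. Hence, for each $j$, a point with label $-1$ has been added on the segment $(\mathbf 0,\mathbf e_j]$.

Now apply (2) to $f(\mathbf x)=1-\mathbf e_1\cdot\mathbf x$, which satisfies $0\le f\le1+\eta/n$ on $X$. The left side is at least $n+\eta+N-1$, and the right side is less than $n+s+\eta$. Thus $s\ge N$, so at least $2N$ points were added, a contradiction. Therefore $\rho-\tau\ge2N(1-\eta)$, and $\eta$ is arbitrary. $\square$

**Corollary 11** *The number $\rho$ is bounded over all training sets if and only if every bounded function in $\mathcal F$ is constant. In that case $\rho^*\le2N$. Otherwise the worst case of $\rho$ grows linearly with the sample size.*

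PROOF: If only constants are bounded, then $\tau_1=0$, because $m\ge n$.

Otherwise, choose $f\in\mathcal F$ with $|f|\le1$ and points $x,x'$ with $f(x)=0$ and $f(x')=c>0$. Take $n$ copies of $x$ with label $1$ and $n$ copies of $x'$ with label $-1$. The functions $f$ and $(c-f)/2$ show that $\tau\ge cn/2$. On the other hand, $\rho\le n$ always holds, since we can copy the smaller class with the opposite label. $\square$

## 4 Polynomial Kernels and Further Remarks

The kernel $(1+\mathbf x\cdot\mathbf x')^p$ on $\mathbb R^d$ has $N=\binom{d+p}p-1$ nonconstant features. Suppose the larger class has a density. Then every hyperplane in these features has probability zero, so $R=\min(m,N)$ almost surely. For example, the cubic kernel on $\mathbb R^{100}$ has $N=176{,}850$. If $m\ge N$ and $k\le N/2$, Theorem 6 bounds the probability of degeneracy by $10^{-29}$, for every density and every smaller class. By Corollary 11, an adversary can nevertheless force degeneracy with at most $2N$ inputs, however large the sample.

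Two questions remain open. We do not know whether $\varepsilon^3$ in Theorem 6 can be replaced by $\varepsilon^2$. Also, the distribution in Theorem 6(c) has an atom. For distributions with a density in $\mathbb R^N$, we only locate the worst-case threshold for $k$ between $N$ and $2N$; the upper value comes from Wendel's theorem [6] with $n=1$.

We close with a caution about [1]. Its Theorem 4, on which its Theorem 7(b) relies, asserts that a nonzero dual solution with all coefficients in $\{0,C\}$ forces $\mathbf w=\mathbf 0$. This is false. The points $\pm1\in\mathbb R$, with labels $\pm1$ and $C<\frac12$, give $\lambda=(C,C)$ and $w=2C$. Solutions with all support vectors at bound are studied by Burges and Crisp [3]. Criterion (1) is unaffected, and nothing above uses that assertion.

## A Proof of Theorem 5

We first show that the off-diagonal entries of a ridge "hat matrix" are nonnegative on average, even after a leave-one-out reweighting. The unweighted one-dimensional case is familiar from the theory of self-normalized sums; see [10].

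**Lemma 12** *Let $\mathbf z_1,\dots,\mathbf z_M$ be i.i.d., and define the $M\times M$ matrix*

$$
\Pi_{ij}=\mathbf z_i\cdot\Bigl(I+\sum_{a=1}^M\mathbf z_a\mathbf z_a^T\Bigr)^{-1}\mathbf z_j .
$$

*Let $h$ be a bounded, measurable, symmetric function of $M-1$ vectors, and let $h_i$ be its value on the sample with $\mathbf z_i$ omitted. Then*

$$
\mathbb E\sum_{i,j}\Pi_{ij}h_ih_j\ \ge\ \mathbb E\sum_i\Pi_{ii}h_i^2 .
$$

PROOF: If $G$ is the Gram matrix of the sample, then $\Pi=G(I+G)^{-1}$, so $0\preceq\Pi\preceq I$. By symmetry it suffices to show that $\mathbb E\,\Pi_{12}h_1h_2\ge0$.

Condition on $\mathbf z_3,\dots,\mathbf z_M$. Put $W=I+\sum_{a\ge3}\mathbf z_a\mathbf z_a^T$, $\mathbf x=W^{-1/2}\mathbf z_1$ and $\mathbf x'=W^{-1/2}\mathbf z_2$. Then $\mathbf x$ and $\mathbf x'$ are i.i.d. Since $h$ is symmetric, there is a single bounded function $H$ with $h_2=H(\mathbf x)$ and $h_1=H(\mathbf x')$.

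Let $G_2$ be the Gram matrix of $\mathbf x,\mathbf x'$. Then $\Pi_{12}=\mathbf x\cdot(I+\mathbf x\mathbf x^T+\mathbf x'\mathbf x'^T)^{-1}\mathbf x'$ is the off-diagonal entry of $G_2(I+G_2)^{-1}$. Thus

$$
\Pi_{12}=\frac{\mathbf x\cdot\mathbf x'}{(1+\|\mathbf x\|^2)(1+\|\mathbf x'\|^2)-(\mathbf x\cdot\mathbf x')^2}
=\sum_{j\ge0}\frac{(\mathbf x\cdot\mathbf x')^{2j+1}}{(1+\|\mathbf x\|^2)^{j+1}(1+\|\mathbf x'\|^2)^{j+1}} .
$$

All terms have the same sign, so the partial sums are bounded in absolute value by $|\Pi_{12}|\le1$. We may therefore integrate term by term. The conditional expectation of $\Pi_{12}h_1h_2$ equals

$$
\sum_{j\ge0}\Bigl\|\,\mathbb E\,\frac{H(\mathbf x)\,\mathbf x^{\otimes(2j+1)}}{(1+\|\mathbf x\|^2)^{j+1}}\Bigr\|^2\ \ge\ 0.\qquad\square
$$

Taking $h=1$ compares the means of the two quantities in Theorem 5. To obtain a tail bound, we enlarge the sample slightly and let $h$ record how many of its subsamples lie in the event of the theorem.

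PROOF OF THEOREM 5: Let $\mathcal E$ be the set of $m$-tuples satisfying both conditions in the theorem. It is invariant under permutations. Let $p$ be its probability.

We may assume $p>0$, which forces $m\ge r$. We may also assume $\varepsilon r\ge8$, since otherwise the claimed bound exceeds one. Consecutive values of $\nu/(m+\nu)$, for $\nu=0,1,2,\dots$, differ by at most $1/m\le\varepsilon/8$. So there is an integer $\nu\ge1$ such that

$$
M=m+\nu,\qquad q=\nu/M\in[\varepsilon/8,\ \varepsilon/4].
$$

*Step 1: the weights.* Draw $M$ i.i.d. vectors. Call a $\nu$-element set $B\subset\{1,\dots,M\}$ *admissible* if deleting the vectors indexed by $B$ leaves a tuple in $\mathcal E$. Let $g$ be the fraction of $\nu$-element sets that are admissible. Then $\mathbb Eg=p$.

When $g>0$, define $u_i$ so that $qu_i$ is the fraction of admissible sets that contain $i$, and put $s_i=\sqrt{u_i}$. Then

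$$
0\le u_i\le1/q,\qquad\sum_iu_i=M .
$$

For $M-1$ vectors, let $h$ be the square root of the fraction of their $m$-element subsets that lie in $\mathcal E$. Then $h_i^2$ is the fraction of admissible sets among the $\nu$-element sets containing $i$. So $h_i^2=gu_i$ when $g>0$, and $h_i=0$ when $g=0$.

Let $\widetilde{\mathbb E}$ denote expectation after reweighting the law of the sample by $g/p$. Lemma 12 gives

$$
\widetilde{\mathbb E}\sum_i\Pi_{ii}s_i^2\ \le\ \widetilde{\mathbb E}\,\|\mathbf s\|_\Pi^2, \tag{3}
$$

where $\|\mathbf v\|_\Pi=(\mathbf v\cdot\Pi\mathbf v)^{1/2}\le\|\mathbf v\|$ for $\mathbf v\in\mathbb R^M$. From now on we work on the event $g>0$.

*Step 2: $\mathbf s$ is close to $\mathbf 1$.* This is an entropy estimate in the spirit of Chang's inequality [11]. By Maclaurin's inequality, the average of $\prod_{i\in B}u_i$ over all $\nu$-element sets $B$ is at most $(\frac1M\sum_iu_i)^\nu=1$. Keeping only the admissible sets and applying Jensen's inequality, we get

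$$
g\exp\Bigl(q\sum_iu_i\log u_i\Bigr)\le1 .
$$

For $u\ge0$ we have $(\sqrt u-1)^2\le u\log u-u+1$. Since $\sum_iu_i=M$, it follows that $\|\mathbf s-\mathbf 1\|^2\le q^{-1}\log(1/g)$. The function $g\log(1/g)$ is concave, so

$$
\widetilde{\mathbb E}\,\|\mathbf s-\mathbf 1\|^2\le\frac{\mathbb E[g\log(1/g)]}{pq}\le\frac{\log(1/p)}q=:D^2 . \tag{4}
$$

*Step 3: the left side of (3) is large.* Enlarging a sample cannot decrease any eigenvalue of $Q$, and so cannot decrease $\operatorname{tr}\,Q(I+Q)^{-1}$. Some subsample lies in $\mathcal E$, so $\operatorname{tr}\Pi\ge r$. As $0\le\Pi_{ii}\le1$, the triangle inequality gives

$$
\sqrt r\le\Bigl(\sum_i\Pi_{ii}s_i^2\Bigr)^{1/2}+\|\mathbf s-\mathbf 1\| . \tag{5}
$$

*Step 4: the right side of (3) is small.* Let $B$ be admissible, with indicator vector $\mathbf 1_B$. Form $\mathbf S$ and $Q$ from the $m$ vectors outside $B$. Then

$$
\|\mathbf 1-\mathbf 1_B\|_\Pi^2=\mathbf S\cdot\Bigl(I+Q+\sum_{i\in B}\mathbf z_i\mathbf z_i^T\Bigr)^{-1}\mathbf S\le\mathbf S\cdot(I+Q)^{-1}\mathbf S\le(1-\varepsilon)r .
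$$

Averaging over the admissible sets and using convexity gives $\|\mathbf 1-q\mathbf u\|_\Pi\le\sqrt{(1-\varepsilon)r}$. Next,

$$
(1-q)\mathbf s=(\mathbf 1-q\mathbf u)+q(\mathbf u-\mathbf 1)+(1-q)(\mathbf s-\mathbf 1).
$$

Since $s_i\le q^{-1/2}$, we have $q|u_i-1|=q(s_i+1)|s_i-1|\le(\sqrt q+q)|s_i-1|$. Therefore

$$
(1-q)\|\mathbf s\|_\Pi\le\sqrt{(1-\varepsilon)r}+(1+\sqrt q)\|\mathbf s-\mathbf 1\| . \tag{6}
$$

*Step 5: conclusion.* Take $L^2$ norms under $\widetilde{\mathbb E}$ in (5) and (6), and combine them using (3) and (4). This gives

$$
(1-q)(\sqrt r-D)\le\sqrt{(1-\varepsilon)r}+(1+\sqrt q)D .
$$

Because $\sqrt{1-\varepsilon}\le1-\varepsilon/2$ and $2+\sqrt q-q\le\frac94$, we obtain $(\varepsilon/2-q)\sqrt r\le\frac94D$. For $q\in[\varepsilon/8,\varepsilon/4]$ we have $q(\varepsilon/2-q)^2\ge\varepsilon^3/64$. Hence

$$
\log\frac1p=qD^2\ge\frac{16}{81}\,q\Bigl(\frac\varepsilon2-q\Bigr)^2r\ge\frac{\varepsilon^3r}{324}.\qquad\square
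$$
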